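# A Short Proof of the 2-Approximations for Clique and Biclique Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hochbaum's theorem on deleting nodes or edges of minimum total weight so that a biclique or a clique remains. For nonnegative weights, the theorem gives polynomial time 2-approximations for five such problems and exact algorithms for two others. We derive all seven results from the easiest of them, which finds a biclique of maximum node weight in a bipartite graph by one minimum cut. The factor 2 arises each time because an object that can be lost for two reasons is counted once or twice. The proof uses no integer programming, half integrality or local ratio argument. The ratios and the sizes of the networks match Hochbaum's.

*Key Words:* approximation algorithm; biclique; clique; node deletion; edge deletion; minimum cut

## 1. INTRODUCTION

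We revisit here the deletion problems of Hochbaum [Hoc98]. The input is a simple graph $G=(V,E)$ with nonnegative weights on its nodes or on its edges. A solution keeps a set $S\subseteq V$ together with the edges inside $S$. Its *loss* $\ell(S)$ is the weight of the nodes outside $S$ in a node problem, and the weight of the edges not contained in $S$ in an edge problem. The loss is to be minimized, subject to one of the following conditions.

- *Bipartite biclique.* The graph is bipartite with classes $V_1,V_2$, and each node of $S\cap V_1$ is adjacent to each node of $S\cap V_2$.
- *General biclique, without independence.* The set $S$ splits into two nonempty sides, with each node of one side adjacent to each node of the other. Edges inside a side stay, at no charge.
- *General biclique, with independence.* In addition both sides are independent sets, so $S$ induces a complete bipartite graph.
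- *Clique.* The nodes of $S$ are pairwise adjacent.

Let $n=|V|$ and $m=|E|\ge1$. Let $\bar m$ be the number of nonadjacent pairs of nodes, counting only pairs in $V_1\times V_2$ for the bipartite problems.

**THEOREM 1.1** ([Hoc98]). *For nonnegative weights, each problem below has a deterministic polynomial time algorithm with the stated ratio. The algorithm computes the stated number of minimum cuts, with $O(n^2)$ further work per cut.*

| Problem | Ratio | Cuts | Network nodes, arcs |
|---|---|---|---|
| Bipartite node biclique | exact | $1$ | $O(n),\ O(n+\bar m)$ |
| General node biclique, without independence | exact | $m$ | $O(n),\ O(n+\bar m)$ |
| General node biclique, with independence | 2 | $m$ | $O(n),\ O(n^2)$ |
| Bipartite edge biclique | 2 | $1$ | $O(n),\ O(n+\bar m)$ |
| General edge biclique, with independence | 2 | $m$ | $O(n+m),\ O(n^2)$ |
| General edge biclique, without independence | 2 | $m$ | $O(n),\ O(n+\bar m)$ |
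| Edge clique | 2 | $1$ | $O(n+m),\ O(n^2)$ |

Hochbaum writes an integer program for each problem. For the approximations she passes to a monotone system, obtains a half integral solution from a general theorem (see [HMNT93, Hoc02]), and rounds it. Her epilogue reports Bar-Yehuda's shorter treatment of the clique problem, which makes the edges of $G$ the vertices of a vertex cover instance and then calls an approximation algorithm for vertex cover.

The simplest later treatment we know is that of Bar-Yehuda and Rawitz [BYR02], who study deletion to a complete $k$-partite graph. They handle two variants by the local ratio technique, and a third by approximation preserving reductions, with ratio $4-4/k$. (We rely on their announced results and method, and have not compared the proofs line by line.) The algorithms for covering with submodular costs [IN09, KY13] also give the ratio in our Lemma 2.3.

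Any proof of Theorem 1.1 has to solve the first problem of the table exactly. The routes above add a second method to this one: half integral relaxation, or an iterative reduction of the weights. Our simplification is that no second method is needed. Every ratio in the table follows from the first row and a single line of counting.

The ingredients have known sources. Lemma 2.1 is classical [Yan81, Hoc98]. Guessing an edge of the biclique is Hochbaum's idea, and she observes that the degree weights of Lemma 2.2 appear, halved, in her networks. Lemma 2.3 combines the doubling of Nemhauser and Trotter [NT75] with Bar-Yehuda's conflicts between edges. Dawande, Keskinocak and Tayur [DKT97] used a doubled graph of the same kind to prove hardness. Our contribution is the direct derivation of the whole theorem from Lemma 2.1.

Section 2 contains the technique. Sections 3–6 apply it to the node biclique problems, the edge biclique problems and the clique problem. The Epilogue recovers the hardness conclusions of [Hoc98].

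### Notation

We write $N(v)$ for the set of neighbors of $v$, and $w(X)=\sum_{x\in X}w(x)$ for any weight function $w$. A *biclique* of a bipartite graph with classes $L,R$ is a pair $A\subseteq L$, $B\subseteq R$, possibly with an empty side, such that each node of $A$ is adjacent to each node of $B$.

The weighted objects of a problem, nodes or edges, are its *items*. They form a set $I$ with weights $c$. We regard an item as a set of one or two nodes, so $\ell(S)$ is always the weight of the items not contained in $S$.

## 2. THE TECHNIQUE: ONE CUT AND A DOUBLE COUNT

The only outside result needed for Theorem 1.1 is that a minimum source–sink cut in a directed network with nonnegative capacities can be found in polynomial time [GT88].

**LEMMA 2.1.** *In a bipartite graph with classes $L,R$ and nonnegative node weights $w$, a biclique maximizing $w(A)+w(B)$ can be found by one minimum cut.*

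*Proof.* Join a source to each $a\in L$ by an arc of capacity $w(a)$, and join each $b\in R$ to a sink by an arc of capacity $w(b)$. For each nonadjacent pair $a\in L$, $b\in R$ add an arc $a\to b$ of infinite capacity.

Remove some of the finite arcs, and let $A\subseteq L$ and $B\subseteq R$ be the nodes whose finite arcs remain. The source is separated from the sink exactly when $(A,B)$ is a biclique. The capacity removed is $w(L\cup R)-w(A)-w(B)$. ∎

The next two lemmas make the same count. In the first, an edge is lost when either of its ends is lost. In the second, an item is given up when either of its two copies is lost.

**LEMMA 2.2.** *In an edge problem, let $d(v)$ be the total weight of the edges at $v$. If $S$ maximizes $d(S)$ among the feasible sets, then $\ell(S)\le 2\ell(S^*)$ for every feasible $S^*$.*

*Proof.* For any set $X$, the sum $d(V\setminus X)$ counts each edge not contained in $X$ once or twice, and counts no other edge. Hence
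$$\ell(S)\le d(V\setminus S)\le d(V\setminus S^*)\le 2\ell(S^*).\qquad∎$$

Suppose next that certain unordered pairs of nodes are declared to *clash*, where a node may clash with itself. A set is *clash-free* if no nodes $u,v$ in it, equal or distinct, clash.

**LEMMA 2.3.** *In a node or an edge problem, one minimum cut gives a clash-free set $S$ with $\ell(S)\le2\ell(S^*)$ for every clash-free $S^*$.*

*Proof.* Let $L$ and $R$ be two copies of $I$, each with weights $c$. Make $e\in L$ adjacent to $f\in R$ when no node of $e$ clashes with a node of $f$. Take a heaviest biclique $(A,B)$ by Lemma 2.1, and view $A$ and $B$ as subsets of $I$. Let $S$ be the union of the items in $A\cap B$. It is clash-free, since any two of these items, equal or distinct, can be taken one from $A$ and one from $B$.

If $K$ is the set of items contained in $S^*$, then $(K,K)$ is also a biclique. Hence
$$\ell(S)\le c\bigl(I\setminus(A\cap B)\bigr)\le c(I\setminus A)+c(I\setminus B)\le 2c(I\setminus K)=2\ell(S^*).\qquad∎$$

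*Complexity.* For node items this network has $O(n)$ nodes and $O(n^2)$ arcs. For edge items it has $O(m^2)$ arcs, which is already polynomial. To reach the size in the table, add two copies $u',u''$ of each $u\in V$ and replace the infinite arcs by the following infinite arcs:

- $e\to u'$ for $e\in L$ and $u\in e$;
- $u'\to v''$ whenever $u$ and $v$ clash;
- $v''\to f$ for $f\in R$ and $v\in f$.

Now $e$ reaches $f$ exactly when it did before, so the same sets of finite arcs separate the source from the sink. There are $O(n+m)$ nodes and $O(n^2)$ arcs. This is essentially the network that [Hoc98] obtains through [HMNT93].

## 3. NODE BICLIQUE PROBLEMS

### 3.1. *Bipartite Graphs*

This is Lemma 2.1 applied to $G$.

### 3.2. *General Graphs, without Independence*

**LEMMA 3.1.** *For nonnegative node weights, a heaviest feasible set can be found by $m$ minimum cuts.*

*Proof.* For an edge $st$, let $L$ be a copy of $N(t)$ and $R$ a copy of $N(s)$, with the given weights. Make $u\in L$ adjacent to $v\in R$ when $uv\in E$, and take a heaviest biclique by Lemma 2.1. Its sides are disjoint as subsets of $V$, since the two copies of a node are nonadjacent. The node $s\in L$ is adjacent to all of $R$, and $t\in R$ to all of $L$, so we may add both. The result is feasible.

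Any feasible set with $s$ and $t$ on opposite sides has its sides in $N(t)$ and $N(s)$, and so is no heavier. Every feasible set has such an edge $st$, so the best of the $m$ results is optimal. ∎

Each of these networks has at most $n+2\bar m$ infinite arcs.

### 3.3. *General Graphs, with Independence*

Fix an edge $st$. Let $u$ and $v$ clash when the subgraph induced by $\{s,t,u,v\}$ is not complete bipartite. The four nodes need not be distinct.

**LEMMA 3.2.** *A set $S$ is clash-free if and only if $S'=S\cup\{s,t\}$ induces a complete bipartite graph.*

*Proof.* If $S'$ induces a complete bipartite graph, so does each subset of $S'$ containing $s$ and $t$.

Conversely, let $S$ be clash-free. Then so is $S'$, since a pair involving $s$ or $t$ tests either the edge $st$ alone or the same set as some pair $(v,v)$ with $v\in S$. In a complete bipartite graph containing the edge $st$, the sides are the neighbors of $s$ and the neighbors of $t$. The test for $(u,u)$ therefore puts each $u\in S'$ in exactly one of $N(s)$ and $N(t)$. The test for $(u,v)$ says that $u$ and $v$ are adjacent exactly when they lie in different ones. ∎

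*Solution method.* For each edge $st$ apply Lemma 2.3 and add $s$ and $t$ to the result, which cannot increase its loss. By Lemma 3.2 all $m$ sets are feasible, and we return one of least loss. An optimal set $S^*$ contains some edge $st$ and is clash-free for that edge. The returned loss is thus at most $2\ell(S^*)$.

*Remark 3.1.* Applied to the complement of $G$, this gives a 2-approximation for deleting nodes so as to leave two nonempty cliques with no edge between them, whenever $G$ is not complete.

*Remark 3.2.* Hochbaum speeds up two node problems by substituting other algorithms, and both substitutions remain available. The deleted sets in Section 3.2 are the node separators of the complement of $G$, so [HRG96] applies. For a fixed edge $st$, the problem above is weighted vertex cover on the clashing pairs, once the self-clashing nodes are deleted. The linear time 2-approximation of [BYE81] then gives total time $O(mn^2)$.

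## 4. EDGE BICLIQUE IN A BIPARTITE GRAPH

Apply Lemma 2.1 to $G$ with node weights $d$. By Lemma 2.2 the result is a 2-approximation.

*Remark 4.1.* As in Hochbaum's formulations, the bipartite problems allow an empty side. To require two nonempty sides, use Lemma 3.1 in place of Lemma 2.1, at the cost of $m$ cuts. In a bipartite graph, two nonempty and completely joined sets necessarily lie in opposite classes.

## 5. EDGE BICLIQUE IN A GENERAL GRAPH

### 5.1. *Version 1: With Independence*

Use the method of Section 3.3 with the edges as items. Its proof did not depend on the kind of item, so the ratio is 2.

### 5.2. *Version 2: Without Independence*

Apply Lemma 3.1 with node weights $d$. By Lemma 2.2 the result is a 2-approximation.

## 6. THE EDGE DELETION CLIQUE PROBLEM

Let two nodes clash when they are distinct and nonadjacent. The clash-free sets are the cliques, so Lemma 2.3 gives a 2-approximation. This completes the proof of Theorem 1.1. ∎

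## EPILOGUE

Hochbaum also concludes that the five approximated problems are at least as hard to approximate as vertex cover. This has a direct proof, in which the edge construction is that of [DKT97].

**PROPOSITION.** *A polynomial time $r$-approximation for any of these five weighted problems gives one for unweighted vertex cover.*

*Proof.* Let $F$ be a graph on a nonempty node set $U$. In each case we build an instance with two properties: every nonempty independent set $J$ of $F$ gives a solution of loss $|U\setminus J|$, and every solution gives a vertex cover of $F$ of size at most its loss. The optima are then equal and the ratio carries over.

For the three edge biclique problems, take nodes $u',u''$ for each $u\in U$. Join $u'$ to $v''$ whenever $uv$ is not an edge of $F$, with weight 1 if $u=v$ and weight 0 otherwise. For the clique problem, also join all pairs within each class, with weight 0. The two copies of $J$ together form a feasible set of loss $|U\setminus J|$. Conversely, for feasible $S$ the set $J=\{u:u',u''\in S\}$ is independent in $F$, and $\ell(S)=|U\setminus J|$.

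For the node problem with independence, give the nodes of $F$ weight 1 and add a node $z$ of weight $|U|$ adjacent to all of them. The feasible sets containing $z$ are exactly the sets $\{z\}\cup J$ with $J$ nonempty and independent, and their loss is $|U\setminus J|$. Any other feasible set loses at least $|U|$, and $U$ is a vertex cover. ∎

The five problems are therefore MAX SNP-hard [PY91]. Under the Unique Games Conjecture, none has a polynomial time approximation with a constant ratio below 2 [KR08]. A recent preprint [OAI26] announces the corresponding NP-hardness for vertex cover; nothing above depends on it.

The gain here is in the proof of the theorem as a whole, not in running time. For the clique problem taken alone, a local ratio argument is comparably short and runs in linear time [BYR02].
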